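# One Counter Suffices: The Order of the Smallest Alternating Bisimilar Models of Incrementally Stable Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borri, Pola and Di Benedetto proved that a networked control system (NCS) with an incrementally stable plant is alternating approximately bisimilar to a finite model. For a plant of dimension $n$ sampled with period $\tau$, their model uses a grid of order $\tau^{-n}$ points for each admissible loop delay. We determine how small such a model can be. Fix a plant with a compact invariant state space, a $C^2$ incremental Lyapunov function and a nonzero initial state, and fix a sufficiently small precision. If the loop delay ranges from $N_{\min}$ to $N_{\max}$ periods, the least number of states has order

$$\sum_{N=N_{\min}}^{N_{\max}}\Big(1+\frac1{N\tau}\Big).$$

The constants depend on the plant and the precision, but not on the network. The exponent of the inverse delay is therefore $1$ in every dimension. We also find the order of the least number of transitions. A linear example marks the limits of the improvement. The exponent returns to $n$ if each input must be matched by itself, and it is $(n+1)/2$ in a regime of high precision and finely resolved delay jitter.

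## 1. Introduction

Symbolic models turn the design of a networked control system into a game on a finite graph, and the size of that graph governs the cost of the design. Borri, Pola and Di Benedetto [1] constructed such models for nonlinear plants with time-varying loop delays. Under incremental stability, their models are alternating $\varepsilon$-approximately ($A\varepsilon A$) bisimilar to the NCS, in the sense of [2]. Their quantization condition calls for a mesh proportional to the sampling time $\tau$. Even in the compressed representation suggested in [1], this means order $J\tau^{-n}$ states, where $J$ is the number of admissible delays.

This paper asks how much of that size is necessary. For $a>0$ set

$$\Phi_a=\sum_{N=N_{\min}}^{N_{\max}}\Big(1+\frac1{N\tau}\Big)^{a}.$$

The main result, Theorem 5.1, concerns any plant with a compact invariant state space and a $C^2$ incremental Lyapunov function. At fixed precision, there is an $A\varepsilon A$ bisimilar model with $O(\Phi_1)$ states and $O(J\Phi_1)$ transitions, uniformly over all networks. Both orders are optimal for every such plant that has an initial state of norm at least $4\varepsilon$. For delays of one to three periods, as in the first loop of the example in [1], the size falls from $\tau^{-n}$ to $\Theta(\tau^{-1})$.

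Apart from the delay, a state of the new model consists of a label from a fixed finite set and a single counter. This is possible because alternating bisimulation only requires the model to follow *pairs* of plant states, and the relevant set of pairs is locally a one-parameter union of products.

Two further results delimit the improvement.

- Bisimulations that match each input by itself, as the one in [1] does, need order $\Phi_n$ states for the plant $\dot x=-x+u$ with inputs in $\{-1,0,1\}^n$, at any fixed small precision (Theorem 7.2).
- The constant in Theorem 5.1 depends on $\varepsilon$. For a quadratic Lyapunov function and a fixed input alphabet, $O(\varepsilon^{-n}\Phi_{(n+1)/2})$ states suffice uniformly in $\varepsilon\le1$ (Theorem 6.1). The same linear plant attains this bound at high precision under finely resolved jitter (Theorem 7.3).

The closest later work is as follows. The journal version [3] of [1] treats unstable plants by one-sided, input-preserving relations, again on grids. Zamani, Mazo, Khaled and Abate [4] allow several packets in flight and attach buffers to a given abstraction of the plant. Multiscale grids [5], optimized grids [6] and multi-resolution relations [7] give smaller plant abstractions. The input-sequence models of [8] avoid grids, but their size is exponential in $1/\tau$. Gleizer, Madnani and Mazo [9] minimize a given finite system modulo alternating simulation equivalence. Delimpaltadakis and Gleizer [10] prove rate-distortion lower bounds for finite-horizon abstractions of autonomous systems. To our knowledge, no earlier general construction of bisimilar models has size polynomial in $1/\tau$ with an exponent independent of $n$, and the least size for an NCS had not been determined.

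Several ingredients are borrowed. Coarser rounding after longer transitions comes from [5]. Approximation by an envelope of quadratics is standard in max-plus methods [11], and covers by products are standard in communication complexity [12]. The transfer of reaching times through alternating simulations appears in [13]. The exponent $(n+1)/2$ is that of the volume of a spherical cap, as in cap coverings [14].

Sections 2–4 fix the setting and give two elementary lemmas. Section 5 proves the main theorem. Section 6 studies the dependence on the precision, Section 7 treats the example, and Section 8 concludes.

## 2. Notation

For a vector $x$, the symbols $\|x\|$, $|x|$ and $|x|_1$ denote the infinity, Euclidean and $\ell^1$ norms. For a finite set, $|\cdot|$ is its cardinality. We write $[a;b]=[a,b]\cap\mathbb Z$. A function is of class $\mathcal K_\infty$ if it is an increasing homeomorphism of $[0,\infty[$. Input signals are piecewise constant. Two signals are *$\eta$-close* if at every time they differ by at most $\eta$ in the infinity norm.

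## 3. Networked control systems

*Plant.* The plant is

$$\dot x=f(x,u),\qquad x\in X\subset\mathbb R^n,\quad x(0)\in X_0,\quad u\in U\subset\mathbb R^m .$$

Throughout, $X$ and $U$ are compact and contain the origin, $\emptyset\ne X_0\subseteq X$, the map $f$ is Lipschitz with $f(0,0)=0$, and trajectories remain in $X$. We write $\mathbf x(t,x,\omega)$ for the state reached from $x$ at time $t$ under the signal $\omega$. We fix $F>0$ with $|f|\le F$ on $X\times U$.

The stability hypothesis is the Lyapunov condition of [1], which originates in [15].

**(H1)** There are a function $V$, of class $C^2$ near $X\times X$, a number $\lambda>0$ and $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ such that, for all $x,y\in X$ and $u\in U$,

$$\underline\alpha(\|x-y\|)\le V(x,y)\le\overline\alpha(\|x-y\|),\qquad \frac{\partial V}{\partial x}f(x,u)+\frac{\partial V}{\partial y}f(y,u)\le-\lambda V(x,y).$$

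Averaging $V(x,y)$ with $V(y,x)$, we may assume that $V$ is symmetric.

*Network.* In [1], bandwidth, access times, computation times and dropouts are condensed into bounds on the number of sampling periods taken by one iteration of the loop. Accordingly, a *network* consists of a sampling time $\tau>0$, an input quantization $\mu_u>0$ and integers $1\le N_{\min}\le N_{\max}$. We set

$$U_\tau=U\cap\mu_u\mathbb Z^m,\qquad \mathcal N=[N_{\min};N_{\max}],\qquad J=|\mathcal N| .$$

A plant and a network form an NCS $\Sigma$.

## 4. Systems and approximate equivalence

We first recall the system $S(\Sigma)$ of [1]. For $v,u\in U_\tau$ and $N\in\mathcal N$, let $\omega_{v,u,N}$ be the signal equal to $v$ on $[0,(N-1)\tau[$ and to $u$ on $[(N-1)\tau,N\tau]$. For $x\in X$ define the *block*

$$\operatorname{bl}(x,v,u,N)=(x_1,\dots,x_N;u),\qquad x_i=\mathbf x(i\tau,x,\omega_{v,u,N}).$$

The states of $S(\Sigma)$ are the blocks and the initial states $(x;0)$ with $x\in X_0$. A state $z=(x_1,\dots,x_k;v)$ has *length* $k$, *last sample* $e(z)=x_k$, *held input* $v$ and output $(x_1,\dots,x_k)$. Its successors under $u\in U_\tau$ are

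$$z\cdot(u,N)=\operatorname{bl}(e(z),v,u,N),\qquad N\in\mathcal N .$$

The distance between two outputs is $\max_i\|x_i-x_i'\|$ if their lengths agree, and $+\infty$ otherwise. The held input is implicit in [1]. We record it in the state and initialize it to $0$.

**Definition 4.1** (cf. [1, 2]). Let $T$ be a transition system with a finite state set $Q$, a set of initial states, a finite input set $\Lambda$, successor sets $\operatorname{Post}_\ell(q)$, and outputs that are finite sequences in $\mathbb R^n$. We call $T$ an *$\varepsilon$-model* of $\Sigma$ if it is $A\varepsilon A$ bisimilar to $S(\Sigma)$. This means that some relation $\mathcal R$ has the following properties.

- **(R1)** Each initial state of either system is related to an initial state of the other. Related states have outputs at distance at most $\varepsilon$.
- **(R2)** If $(z,q)\in\mathcal R$ and $u\in U_\tau$, there is $\ell\in\Lambda$ such that each state of $\operatorname{Post}_\ell(q)$ is related to some $z\cdot(u,N)$.
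- **(R3)** If $(z,q)\in\mathcal R$ and $\ell\in\Lambda$, there is $u\in U_\tau$ such that each $z\cdot(u,N)$ is related to some state of $\operatorname{Post}_\ell(q)$.

Borrowing a term from [3], we call the model *strong* if $\Lambda=U_\tau$ and both (R2) and (R3) hold with $\ell=u$.

Given an $\varepsilon$-model, let $Q_N$ be the set of its states that are related to a state of length $N$. These sets are disjoint. Two states of $S(\Sigma)$ are *companions* if they are related to a common state of the model.

**Lemma 4.2.** *Let $z,\tilde z$ be companions, possibly equal, and let $u\in U_\tau$ and $N\in\mathcal N$. Then $z\cdot(u,N)$ and $\tilde z\cdot(\tilde u,N)$ are companions for some $\tilde u\in U_\tau$. In particular, $Q_N\neq\emptyset$. Every state of $Q_N$ has at least $J$ outgoing transitions.*

*Proof.* Let $q$ be related to $z$ and $\tilde z$. Take $\ell$ from (R2) at $(z,q)$. By (R3) at $(\tilde z,q)$, some $q'\in\operatorname{Post}_\ell(q)$ is related to some $\tilde z\cdot(\tilde u,N)$. By the choice of $\ell$, it is also related to some $z\cdot(u,N')$, and comparing lengths gives $N'=N$. Taking $z=\tilde z$ initial shows that $Q_N\ne\emptyset$. Finally, (R3) gives each related state a successor of every length in $\mathcal N$. ∎

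All our constructions use the next lemma. The input of the model names one piece of the current set of states, and the nondeterminism of the model names a second piece.

**Lemma 4.3.** *Let $\mathcal C$ be a finite family of nonempty sets of states of $S(\Sigma)$. Suppose that each member is partitioned into at most $b$ nonempty pieces, and that $U_\tau$ is partitioned into $b'$ nonempty classes. Assume:*

1. *every initial state belongs to a member, and the outputs within a member are pairwise at distance at most $\varepsilon$;*
2. *for any pieces $A,B$ of the same member, possibly equal, any class $\Omega$ and any $N\in\mathcal N$, some member $C(A,B,\Omega,N)$ contains all the states $z\cdot(u,N)$ with $z\in A\cup B$ and $u\in\Omega$.*

*Then $\Sigma$ has an $\varepsilon$-model with $|\mathcal C|$ states, $bb'$ inputs and at most $b^2b'J|\mathcal C|$ transitions. The model is strong if $b=1$ and the classes are singletons.*

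*Proof.* The states are the members, and the initial ones are those containing an initial state. Give each member the output of one of its elements. List the pieces of a member $C$ as $A_1,\dots,A_b$, with repetitions if necessary, and put

$$\operatorname{Post}_{(\Omega,i)}(C)=\{C(A_i,A_k,\Omega,N):k\in[1;b],\ N\in\mathcal N\}.$$

Let $\mathcal R$ be membership. Then (R1) follows from assumption 1.

For (R2), given $z\in C$ and $u$, choose $\Omega\ni u$ and $i$ with $z\in A_i$. Each successor $C(A_i,A_k,\Omega,N)$ contains $z\cdot(u,N)$.

For (R3), given $z\in C$ and $(\Omega,i)$, choose any $u\in\Omega$ and take $k$ with $z\in A_k$. For each $N$, the successor $C(A_i,A_k,\Omega,N)$ contains $z\cdot(u,N)$. ∎

## 5. Symbolic models of minimal order for NCS

**Theorem 5.1.** *Fix a plant satisfying (H1) and a precision $\varepsilon>0$.*

*(i) There is a constant $C$, depending only on the plant and $\varepsilon$, such that for every network $\Sigma$ has an $\varepsilon$-model with at most $C\Phi_1$ states, $C$ inputs and $CJ\Phi_1$ transitions.*

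*(ii) Suppose that $\|x^0\|\ge4\varepsilon$ for some $x^0\in X_0$. Then, for every network, every $\varepsilon$-model satisfies*

$$|Q_N|\ge\max\Big\{1,\frac{\varepsilon}{2FN\tau}\Big\}\qquad(N\in\mathcal N).$$

*Hence it has at least $\kappa\Phi_1$ states and $\kappa J\Phi_1$ transitions, where $\kappa=\frac12\min\{1,\varepsilon/(2F)\}$.*

The geometric content of (i) is the following lemma, which does not involve the network.

**Lemma 5.2.** *Assume (H1) and let $c>0$. There exist $\eta,C_1>0$, a finite partition $\mathcal D$ of $X$ into "tiles" and, for each $t>0$, a family $\mathcal K_t$ of at most $C_1(1+1/t)$ subsets of $X$, with the following properties. Write $\mathcal K=\mathcal D\cup\bigcup_{t>0}\mathcal K_t$.*

*(a) For each $K\in\mathcal K$, we have $V\le c$ on $K\times K$. The inequality $V\le c$ is preserved along any two trajectories with $\eta$-close inputs.*

*(b) Let $K\in\mathcal K$, let $D,D'$ be tiles that meet $K$, and let $\mathcal W$ be a nonempty set of pairwise $\eta$-close signals on $[0,t]$, where $t>0$. Then a single member of $\mathcal K_t$ contains $\mathbf x(t,x,\omega)$ for all $x\in K\cap(D\cup D')$ and all $\omega\in\mathcal W$.*

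*Proof.* **Step 1: constants.** Using a cutoff, extend $V$ to a compactly supported $C^2$ function on $\mathbb R^{2n}$. Let $L>0$ bound the Euclidean norm of its gradient and the operator norm of its Hessian. Since $V(x,x)=0$, we have $V(x,y)\le L|x-y|$ on $X\times X$.

Choose $r>0$ such that

$$2Lr\le \frac c2,\qquad \frac32Lr^2+\frac{6LrF}{\lambda}\le\frac c4 ,$$

and set

$$t_0=\frac r{4F},\qquad \nu(t)=\frac c2\,(1-e^{-\lambda t}),\qquad g=\min\Big\{\frac{Lr^2}8,\ \nu(t_0)\Big\}.$$

Note that $g<c/2$. Choose $0<h\le r/2$ with $2Lh+12Lh^2\le g/2$, and put

$$\sigma=\min\{c/4,\ \underline\alpha(h/\sqrt n)\}.$$

Take tiles of Euclidean diameter at most $\sigma/L$, so that $V\le\sigma$ on $D\times D$ for each tile $D$. Let $\Pi\subseteq X$ be a finite set such that every point of $X$ is within Euclidean distance $h$ of $\Pi$. Finally, choose $\eta>0$ so that

$$L\,|f(y,u)-f(y,u')|\le\lambda\sigma\qquad\text{whenever } y\in X,\ \|u-u'\|\le\eta .$$

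Let $w(\cdot)=(x(\cdot),y(\cdot))$ be a pair of trajectories with $\eta$-close inputs. Then $|\dot w|\le2F$, and (H1) gives

$$\dot V\le-\lambda(V-\sigma).\tag{1}$$

Thus each inequality $V\le a$ with $a\ge\sigma$ is preserved, and

$$V(w(0))\le c\quad\Longrightarrow\quad V(w(t))\le c-\nu(t).\tag{2}$$

**Step 2: separable majorants of $V$.** For $p=(p_1,p_2)\in\Pi\times\Pi$ define

$$W_p(w)=V(p)+\nabla V(p)\cdot(w-p)+L|w-p|^2 .$$

This quadratic has no term that mixes $x$ and $y$. We may therefore fix continuous functions $\varphi_p,\psi_p$ with

$$W_p(x,y)=\varphi_p(x)+\psi_p(y).$$

Taylor's formula gives

$$V(w)+\tfrac12L|w-p|^2\le W_p(w)\le V(w)+\tfrac32L|w-p|^2,\tag{3}$$

as well as $|\nabla W_p(w)-\nabla V(w)|\le3L|w-p|$. Along a pair of trajectories as in Step 1, and as long as $|w-p|\le r$, it follows that

$$\dot W_p\le-\lambda V+\lambda\sigma+6LrF\le-\lambda\Big(W_p-\frac c2\Big).\tag{4}$$

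**Step 3: the families $\mathcal K_t$.** For $s\in\mathbb R$ let $K(p,s)=K^1\cup K^2$, where

$$K^1=\{x\in X:|x-p_1|\le r,\ \varphi_p(x)\le s\},$$

$$K^2=\{y\in X:|y-p_2|\le r,\ \psi_p(y)\le c-s\}.$$

The parameter $s$ is the counter. Put

$$\theta(t)=\min\{\nu(t),g/2\},\qquad \bar s=c+\max_{p}\max_{x\in X}|\varphi_p(x)|,$$

and define

$$\mathcal K_t=\{K(p,s):p\in\Pi\times\Pi,\ s\in\theta(t)\mathbb Z,\ |s|\le\bar s\}.$$

Since $(1-e^{-\lambda t})^{-1}\le1+1/(\lambda t)$, this family has at most $C_1(1+1/t)$ members for a suitable $C_1$.

On $K^1\times K^2$ we have $V\le W_p\le c$. By symmetry, $V\le c$ on $K^2\times K^1$ as well. Moreover,

$$V\le2Lr\le c/2\quad\text{on }K^1\times K^1\text{ and on }K^2\times K^2 .\tag{5}$$

Together with Step 1, this proves (a).

**Step 4: proof of (b).** Put $A=K\cap D$ and $B=K\cap D'$. Let $A_t$ and $B_t$ be the sets reached from them at time $t$ under the signals of $\mathcal W$. Each point of $A_t\times B_t$ is the endpoint of a pair of trajectories that starts in $A\times B$ and has $\eta$-close inputs.

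It suffices to find $p\in\Pi\times\Pi$ such that, after possibly exchanging $A$ and $B$,

$$|x-p_1|\le r,\quad |y-p_2|\le r,\quad W_p(x,y)\le c-\theta(t)\qquad\text{for all }(x,y)\in A_t\times B_t.\tag{6}$$

Indeed, let $s$ be the least multiple of $\theta(t)$ that is at least $\sup_{A_t}\varphi_p$. Then $|s|\le\bar s$, and for $y\in B_t$,

$$\psi_p(y)\le c-\theta(t)-\sup_{A_t}\varphi_p\le c-s .$$

Hence $A_t\cup B_t\subseteq K(p,s)\in\mathcal K_t$. We prove (6) in two cases.

*Case 1: $V(w^*)\le c-g$ for some $w^*\in A_t\times B_t$.* Each of $A$ and $B$ lies in a tile, so (1) gives $V\le\sigma$ on $A_t\times A_t$ and on $B_t\times B_t$. By the choice of $\sigma$, both $A_t$ and $B_t$ have Euclidean diameter at most $h$.

Choose $p_1,p_2\in\Pi$ within distance $h$ of the two components of $w^*$. For $w=(x,y)\in A_t\times B_t$, both $|x-p_1|$ and $|y-p_2|$ are at most $2h\le r$. Also $|w-w^*|\le2h$ and $|w-p|^2\le8h^2$. By (3),

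$$W_p(w)\le c-g+2Lh+12Lh^2\le c-g/2\le c-\theta(t).$$

*Case 2: $V>c-g$ on all of $A_t\times B_t$.* By (a) and (2), we have $\nu(t)<g\le\nu(t_0)$, so $t<t_0$. Since the inequality $V\le c-g$ is preserved along trajectories, we also have

$$V>c-g>c/2\quad\text{on }A\times B .$$

In particular $K$ is not a tile, so $K=K(p,s_0)=K^1\cup K^2$ for some $p$ and $s_0$.

By (5), neither $K^1$ nor $K^2$ meets both $A$ and $B$. After a possible exchange, therefore, $A\subseteq K^1$ and $B\subseteq K^2$. For $w\in A\times B$ we then have $W_p(w)\le c$, and (3) gives

$$\tfrac12L|w-p|^2\le W_p(w)-V(w)<g\le Lr^2/8 .$$

Thus $|w-p|<r/2$. Since $2Ft<r/2$, a pair of trajectories starting at $w$ stays within distance $r$ of $p$ throughout $[0,t]$. Integrating (4) yields

$$W_p(w(t))\le \frac c2+\frac c2e^{-\lambda t}=c-\nu(t)\le c-\theta(t).$$

This proves (6) in both cases. ∎

*Proof of Theorem 5.1(i).* Apply Lemma 5.2 with $c=\underline\alpha(\varepsilon/3)$. Partition $U$ into finitely many sets of diameter at most $\eta$, and take their nonempty intersections with $U_\tau$ as the classes. The number $b'$ of classes is bounded independently of the network.

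Let $\mathcal C$ consist of the nonempty sets of the following two kinds.

- For each tile $D$, the set $\{(x;0):x\in X_0\cap D\}$.
- For each $N\in\mathcal N$, tile $D$, classes $\Omega^-,\Omega^+$ and $K\in\mathcal K_{N\tau}$, the set $[N,D,\Omega^-,\Omega^+,K]$ of all blocks $\operatorname{bl}(x,v,u,N)$ such that $v\in\Omega^-$, $u\in\Omega^+$, the last sample lies in $K$, and $V(x,\bar x)\le c$ for some $\bar x\in D$.

Then $|\mathcal C|\le|\mathcal D|\,(1+b'^2C_1\Phi_1)$. Split each member into pieces according to the tile containing the last sample, so that $b=|\mathcal D|$. It remains to check the assumptions of Lemma 4.3.

Members of the first kind cover the initial states and have output diameter at most $\varepsilon/3$. Consider two blocks in a member of the second kind, generated from $x,x'$ by signals $\omega,\omega'$, with witnesses $\bar x,\bar x'\in D$. The two signals are $\eta$-close. Consider the four trajectories generated by

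$$(x,\omega),\qquad(\bar x,\omega),\qquad(\bar x',\omega'),\qquad(x',\omega').$$

By Lemma 5.2(a), consecutive trajectories in this list satisfy $V\le c$ at all times, so they stay within $\varepsilon/3$ of each other. This gives assumption 1.

In any member, all last samples lie in one set $K\in\mathcal K$, and all held inputs lie in one class $\Omega^+$. Take two pieces, corresponding to tiles $D$ and $D'$, a class $\Omega$ and $N\in\mathcal N$. Apply Lemma 5.2(b) to

$$\mathcal W=\{\omega_{v,u,N}:v\in\Omega^+,\ u\in\Omega\}.$$

It gives $K'\in\mathcal K_{N\tau}$ containing the last samples of all the successors in question. These successors are generated from points $x\in K$, and $V(x,\bar x)\le c$ for any $\bar x\in K\cap D$. They therefore belong to $[N,D,\Omega^+,\Omega,K']$. This gives assumption 2. ∎

*Proof of Theorem 5.1(ii).* Fix an $\varepsilon$-model and $N\in\mathcal N$. By Lemma 4.2, $M=|Q_N|\ge1$. Let $G_0$ consist of the states of $Q_N$ whose last output sample has infinity norm at most $2\varepsilon$, and put

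$$G_{k+1}=G_k\cup\{q\in Q_N:\operatorname{Post}_\ell(q)\cap Q_N\subseteq G_k\text{ for some }\ell\in\Lambda\}.$$

This increasing sequence is constant from its first repetition on. Hence $G_k\subseteq G_M$ for all $k$.

Let $z_0=(x^0;0)$ and $z_{j+1}=z_j\cdot(0,N)$. By (H1) and $f(0,0)=0$, there is $k\ge1$ with $\|e(z_k)\|\le\varepsilon$. Every state related to $z_k$ lies in $G_0$. By backward induction, using (R2) with $u=0$, every state related to $z_j$ lies in $G_{k-j}$ for $1\le j\le k$. By Lemma 4.2, some state is related to $z_1$, and that state belongs to $G_M$.

Now suppose that $(z,q)\in\mathcal R$ and $q\in G_j\setminus G_{j-1}$ with $j\ge1$. Apply (R3) to an input $\ell$ that witnesses $q\in G_j$. We obtain $u$ such that $z\cdot(u,N)$ is related to a state of $\operatorname{Post}_\ell(q)\cap Q_N\subseteq G_{j-1}$. Starting from $z_1$, at most $M$ such steps lead to a state related to an element of $G_0$. Its last sample has norm at most $3\varepsilon$.

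The plant has thus travelled a distance of at least $\|x^0\|-3\varepsilon\ge\varepsilon$ in time at most $(M+1)N\tau\le2MN\tau$. Hence $\varepsilon\le2FMN\tau$. The totals follow by summing over $N$ and using the last assertion of Lemma 4.2. ∎

**Remark 5.3.** We have $\Phi_1=J+\tau^{-1}\sum_{N\in\mathcal N}1/N$. Under the hypotheses of both parts of the theorem, the least number of states as $\tau\to0$ is therefore:

- $\Theta(\tau^{-1})$ if $\mathcal N$ is fixed, against order $\tau^{-n}$ for the grid of [1];
- $\Theta(\tau^{-1}\log\tau^{-1})$ if $N_{\min}=1$ and $N_{\max}\tau$ tends to a positive constant, against order $\tau^{-n-1}$.

**Remark 5.4.** To execute an input $(\Omega,i)$ of the model, one applies any $u\in\Omega$. The next state of the model is then determined by the delay and by the tile containing $e(z)$. The tiles do not depend on the network, so the required resolution of the state does not increase as $\tau\to0$.

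## 6. Dependence on the precision

Theorem 5.1 fixes $\varepsilon$, and we have not optimized its constant. The next result keeps the factor $\varepsilon^{-n}$ of an $\varepsilon$-net of the state space.

**Theorem 6.1.** *Suppose that (H1) holds with $V$ a positive definite quadratic form in $x-y$. There is a constant $C$, depending only on the plant, such that for every $\varepsilon\in\,]0,1]$ and every network, $\Sigma$ has*

*(i) an $\varepsilon$-model with at most $C|U_\tau|^2\varepsilon^{-n}\Phi_{(n+1)/2}$ states;*

*(ii) a strong $\varepsilon$-model with at most $C|U_\tau|^2\varepsilon^{-n}\Phi_n$ states.*

Part (ii) adapts the multiscale construction of [5] and is included for comparison.

*Proof.* Use linear coordinates in which $\sqrt V$ is the Euclidean distance. The distance between two trajectories with the same input is multiplied by at most $e^{-\lambda t/2}$ in time $t$. Let $R$ be a fixed multiple of $\varepsilon$ such that distance at most $4R$ implies distance at most $\varepsilon$ in the original infinity norm. Put

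$$\delta_N=\min\{1/2,\ 1-e^{-\lambda N\tau/2}\},\qquad R_N=\frac R{1-\delta_N}\in[R,2R].$$

Then $1/\delta_N=O(1+1/(N\tau))$.

Given finite sets $\Pi_N\subset\mathbb R^n$, let $\mathcal C$ contain the nonempty sets

$$\{\operatorname{bl}(x,v,u,N):x\in X,\ |x-p|\le R_N\},\qquad N\in\mathcal N,\ p\in\Pi_N,\ v,u\in U_\tau .$$

Add $O(\varepsilon^{-n})$ sets of initial states, obtained by covering $X_0$ with balls of radius $R$ centred in $X$. Assumption 1 of Lemma 4.3 holds. Within each member the held input is constant, and the last samples are pairwise within distance $2R$.

(i) Write $\delta=\delta_N$ and $a=R_N\sqrt\delta/(2n)$. Let $\Pi_N$ be the set of points within distance $R_N$ of $X$ that have one coordinate in $R_N\delta\,\mathbb Z$ and all the others in $a\mathbb Z$. Then $|\Pi_N|=O(\varepsilon^{-n}\delta^{-(n+1)/2})$.

We claim that any $x,y\in X$ with $|x-y|\le2R$ lie within distance $R_N$ of a common point of $\Pi_N$. Let $\zeta$ be a unit vector parallel to $x-y$, arbitrary if $x=y$, and choose $i$ with $|\zeta_i|\ge1/\sqrt n$. Starting at the midpoint of $x$ and $y$, round every coordinate except the $i$th to $a\mathbb Z$. Then move along the $i$th axis to the hyperplane through the midpoint orthogonal to $\zeta$. The two displacements have lengths at most $\sqrt n\,a/2$ and $na/2$. The squared distance from the resulting point to either $x$ or $y$ is therefore at most

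$$R^2+n^2a^2=R_N^2\big((1-\delta)^2+\delta/4\big)\le R_N^2(1-\delta/2)^2 .$$

Rounding the $i$th coordinate adds at most $R_N\delta/2$ to the distance. This proves the claim.

Consequently, if $z,\tilde z$ lie in one member, then $z\cdot(u,N)$ and $\tilde z\cdot(u,N)$ lie in a common member, for every $(u,N)$. Use singleton classes. Place two elements of a member in the same piece when, for every $(u,N)$, their successors belong to exactly the same members. There are finitely many pieces, and assumption 2 of Lemma 4.3 holds.

(ii) Let $\Pi_N\subseteq X$ be an $R\delta_N$-net of $X$ with $O((\varepsilon\delta_N)^{-n})$ points. The last samples of a member now lie within distance $R$ of one point of $X$. For a member made of blocks, this point is the endpoint of the trajectory from $p$. For every $N'\in\mathcal N$, the last samples therefore lie within $R+R\delta_{N'}\le R_{N'}$ of one point of $\Pi_{N'}$. Lemma 4.3 applies with $b=1$ and singleton classes. ∎

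## 7. An extremal example

In this section the plant and the input quantization are

$$\dot x=-x+u,\qquad X=X_0=U=[-1,1]^n,\qquad \mu_u=1.\tag{7}$$

Thus $U_\tau=\{-1,0,1\}^n$, and (H1) holds with $V=|x-y|^2$ and $\lambda=2$. Write $I=[-\frac12,\frac12]^n$.

**Lemma 7.1.** *Let $t>0$, $\delta=1-e^{-t}$, $y\in X$ and $x\in I$. Some sequence of at most $2\|y-x\|/\delta+1$ inputs from $U_\tau$, each held for time $t$, steers $y$ to within $\delta/2$ of $x$ in the infinity norm.*

*Proof.* One step maps $y$ to $y'=(1-\delta)y+\delta u$. Choose $u_i\in\{-1,0,1\}$ nearest to $(x_i-(1-\delta)y_i)/\delta$. If this ratio lies in $[-1,1]$, then $|y_i'-x_i|\le\delta/2$. If it exceeds $1$, then $y_i\le y_i'<x_i\le1/2$ and $y_i'-y_i=\delta(1-y_i)\ge\delta/2$. The remaining case is symmetric. Hence

$$|y_i'-x_i|\le\max\{|y_i-x_i|-\delta/2,\ \delta/2\},$$

and $\lfloor2\|y-x\|/\delta\rfloor+1$ steps suffice. ∎

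We first show that the freedom in matching inputs is essential to Theorem 5.1.

**Theorem 7.2.** *For (7), any network and $0<\varepsilon\le1/(4n)$, every strong $\varepsilon$-model satisfies*

$$|Q_N|\ge\max\{1,(3nN\tau)^{-n}\}\qquad(N\in\mathcal N).$$

*At any such fixed precision, the least number of states of a strong model is therefore $\Theta(\Phi_n)$, while that of an unrestricted model is $\Theta(\Phi_1)$.*

*Proof.* Fix $N$ and put $\rho=e^{-N\tau}$ and $\delta=1-\rho$. For a state $z$ with held input $v$, let $Y(z)=\mathbf x((N-1)\tau,e(z),v)$. Then $Y(z\cdot(u,N))=\rho Y(z)+\delta u$. For $q\in Q_N$ set

$$K_q=\{Y(z):(z,q)\in\mathcal R\}.$$

Given $q\in Q_N$ and $u\in U_\tau$, condition (R3) provides $q'\in\operatorname{Post}_u(q)\cap Q_N$. Since the model is strong, (R2) shows that this $q'$ is related to $z\cdot(u,N)$ for *every* $z$ related to $q$. Hence

$$\rho K_q+\delta u\subseteq K_{q'}.\tag{8}$$

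The point $Y(z)$ is a sample of $z\cdot(u,N)$ if $N\ge2$, and it equals $e(z)$ if $N=1$. So $K_q$ has diameter at most $2\varepsilon$ in the infinity norm. Consider the smallest closed coordinate box containing $K_q$. Let $c_q\in X$ be its centre and $w_q$ the sum of its half-widths, so that $w_q\le n\varepsilon\le1/4$.

Fix $x\in I$. Choose $q\in Q_N$ maximizing $w_q-|c_q-x|_1$, and put $d=|c_q-x|_1$. Lemma 7.1 steers $c_q$ in $k$ steps, with $k\delta\le2d+\delta$, to a point $y$ satisfying $|y-x|_1\le n\delta/2$. Iterating (8) along these inputs and comparing boxes gives $q'\in Q_N$ with

$$|c_{q'}-y|_1\le w_{q'}-\rho^kw_q .$$

By maximality, and since $1-\rho^k\le k\delta$,

$$w_q-d\ \ge\ w_{q'}-|c_{q'}-x|_1\ \ge\ \rho^kw_q-\frac{n\delta}2\ \ge\ w_q-\frac{2d+\delta}4-\frac{n\delta}2 .$$

Thus $d\le(n+\frac12)\delta\le\frac32n\delta$. The cubes of side $3n\delta$ centred at the points $c_q$ therefore cover $I$, which has volume $1$. Since $\delta\le N\tau$, the bound follows. The last assertion follows from Theorems 5.1 and 6.1(ii). ∎

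We next show that the exponents in Theorem 6.1(i) are sharp. The delay jitter supplies a fine family of displacements, all of which the model must follow.

**Theorem 7.3.** *Consider (7) with $N_{\max}=2N_{\min}$, and put $\Delta=N_{\min}\tau$. Suppose that*

$$10\varepsilon\le\Delta\le\frac1{6n+6},\qquad \tau\le\varepsilon\Delta .$$

*Then the least number of states of an $\varepsilon$-model is $\Theta\big(J\varepsilon^{-n}\Delta^{-(n+1)/2}\big)$, with constants depending only on $n$.*

*Proof.* The upper bound is Theorem 6.1(i). For the lower bound, fix an $\varepsilon$-model and $N\in\mathcal N$. The constants $C_2,\dots,C_6$ below depend only on $n$.

**Step 1: companions move together.** Note that $N_{\min}\ge1/\varepsilon\ge2$. For a block $z$ with held input $v$, let $y(z)$ be its penultimate sample. Then

$$y(z\cdot(u,N'))=e^{-N'\tau}y(z)+(1-e^{-N'\tau})v .\tag{9}$$

Let $z,\tilde z$ be companion blocks with held inputs $v,\tilde v$. Their values of $y$ differ by at most $2\varepsilon$. By Lemma 4.2, the same holds for suitable successors of length $N_{\min}$. Hence (9) gives

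$$(1-e^{-\Delta})\|v-\tilde v\|\le4\varepsilon<\Delta/2\le1-e^{-\Delta},$$

and so $v=\tilde v$. Applied to the successors in Lemma 4.2, this conclusion forces $\tilde u=u$. Every common move $(u,N')$ therefore preserves companionship of blocks.

Call an ordered couple $(z,\tilde z)$ of companion blocks a *pair*, with *position* $y=y(z)$ and *difference* $d=y(\tilde z)-y(z)$. Always $|d|\le2\sqrt n\,\varepsilon$. Some pair has $d\ne0$, because $Q$ is finite and the blocks $(x;0)\cdot(0,N_{\min})$, each related to some state, have infinitely many values of $y$.

By (9), the position of a pair can be driven by any sequence of inputs with durations in $\tau\mathcal N$, provided the first input is the held one. The position moves at speed at most $2$ in the infinity norm. In time $t$ the difference is multiplied by $e^{-t}$.

**Step 2: a nearly longest pair near each point.** Fix $x\in I$. Give a pair the weight $|d|e^{-5\|y-x\|}$. Choose a pair $\pi$, with position $y$ and difference $d$, whose weight is at least $e^{-\Delta}$ times the supremum. Then $d\neq0$.

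Let the held input of $\pi$ act for time $\Delta$, and then apply Lemma 7.1 with $t=\Delta$. Since $\Delta/2\le1-e^{-\Delta}\le\Delta$, the position comes within $\Delta/2$ of $x$ in total time at most $4\|y-x\|+10\Delta$. Comparing weights gives

$$|d|\,e^{-4\|y-x\|-10\Delta-5\Delta/2}\le e^{\Delta}|d|\,e^{-5\|y-x\|}.$$

Hence $\|y-x\|\le14\Delta$. By the choice of $\pi$, every pair with position $y'$ and difference $d'$ also satisfies

$$|d'|\le|d|\,e^{\Delta+5\|y'-x\|}.\tag{10}$$

**Step 3: spreading the pair by jitter.** For each $(N_1,\dots,N_n)\in\mathcal N^n$, drive $\pi$ as follows.

1. Apply the held input for $N_{\min}$ periods.
2. For $i=1,\dots,n$ in turn, apply the $i$th unit vector for $N_i$ periods, and then $0$ for $3N_{\min}-N_i$ periods.
3. Apply $0$ for $N$ periods.

All these durations are admissible. The total time $t_1\le(3n+3)\Delta\le1/2$ does not depend on the $N_i$.

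We obtain $J^n\ge(\Delta/\tau)^n$ pairs of blocks of length $N$. They have the common difference $d_1=e^{-t_1}d$, and their positions lie within $C_2\Delta$ of $x$. The $i$th coordinate of the position depends only on $N_i$. It increases by at least $e^{-t_1}\tau\ge\tau/2$ when $N_i$ increases by one. The positions are therefore $\tau/2$-separated.

**Step 4: one state serves few of these pairs.** Assign to each of these pairs a state of $Q_N$ related to both of its blocks. Suppose that two pairs, with positions $y'$ and $y''$, receive the same state. Put $\xi=y''-y'$.

The first block of either pair is a companion of the second block of the other. These two crossed pairs have positions $y',y''$ and differences $d_1+\xi,\ d_1-\xi$. By (10),

$$|d_1\pm\xi|^2\le(1+C_3\Delta)|d_1|^2,\qquad\text{so}\qquad |\xi|^2+2|\xi\cdot d_1|\le C_3\Delta|d_1|^2 .$$

Since $0<|d_1|\le2\sqrt n\,\varepsilon$, it follows that

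$$|\xi|\le C_4\,\varepsilon\sqrt\Delta,\qquad \frac{|\xi\cdot d_1|}{|d_1|}\le C_4\,\varepsilon\Delta .$$

The positions assigned to one state thus lie in a cylinder of radius $C_4\varepsilon\sqrt\Delta$ and height $2C_4\varepsilon\Delta$. They are $\tau/2$-separated and $\tau\le\varepsilon\Delta$. A volume comparison bounds their number by $C_5\varepsilon^n\Delta^{(n+1)/2}\tau^{-n}$.

At least $C_5^{-1}\Delta^n\varepsilon^{-n}\Delta^{-(n+1)/2}$ states of $Q_N$ are therefore used. Each has its penultimate output sample within $C_2\Delta+\varepsilon\le(C_2+1)\Delta$ of $x$.

Finally, let $x$ range over at least $C_6^{-1}\Delta^{-n}$ points of $I$ whose mutual distances exceed $2(C_2+1)\Delta$. The corresponding sets of states are disjoint, so

$$|Q_N|\ge(C_5C_6)^{-1}\varepsilon^{-n}\Delta^{-(n+1)/2}.$$

Summing over $N\in\mathcal N$ completes the proof. ∎

**Remark 7.4.** Take $\Delta=10\varepsilon$ and $N_{\min}\ge1/\varepsilon$ in Theorem 7.3. For the plant (7), the constant in Theorem 5.1(i) must then be at least of order $\varepsilon^{-(3n-1)/2}$ as $\varepsilon\to0$. For $n\ge2$, no construction achieves $O(\varepsilon^{-n}\Phi_1)$ states uniformly in the precision and the network.

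## 8. Conclusions

For a plant satisfying (H1) on a compact invariant set, at a fixed precision $\varepsilon$ and with an initial state of norm at least $4\varepsilon$, the smallest alternating approximately bisimilar models of the NCS have $\Theta(\Phi_1)$ states and $\Theta(J\Phi_1)$ transitions. The dimension of the plant enters only through the constants. The example shows that the improvement can be lost entirely when inputs must be matched by themselves, and partly when the precision is high relative to the loop delay.

These are results on orders of growth. The constants in our construction are large, and we make no claim about practical savings at a given sampling time. The optimal dependence on $\varepsilon$ of the constant in Theorem 5.1 remains open.

## References

[1] A. Borri, G. Pola, M. D. Di Benedetto. A symbolic approach to the design of nonlinear networked control systems. *HSCC*, 2012. arXiv:1203.1069.

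[2] G. Pola, P. Tabuada. Symbolic models for nonlinear control systems: alternating approximate bisimulations. *SIAM J. Control Optim.* 48, 2009.

[3] A. Borri, G. Pola, M. D. Di Benedetto. Design of symbolic controllers for networked control systems. *IEEE Trans. Automat. Control* 64, 2019. arXiv:1404.0237.

[4] M. Zamani, M. Mazo Jr., M. Khaled, A. Abate. Symbolic abstractions of networked control systems. *IEEE Trans. Control Netw. Syst.* 5, 2018. arXiv:1401.6396.

[5] A. Girard, G. Gössler, S. Mouelhi. Safety controller synthesis for incrementally stable switched systems using multiscale symbolic models. *IEEE Trans. Automat. Control* 61, 2016.

[6] A. Weber, M. Rungger, G. Reissig. Optimized state space grids for abstractions. arXiv:1711.01637.

[7] R. Coppola, Y. Schnitzer, M. Giacobbe, A. Abate, M. Mazo Jr. Existence and synthesis of multi-resolution approximate bisimulations for continuous-state dynamical systems. arXiv:2509.17739.

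[8] E. Le Corronc, A. Girard, G. Gössler. Mode sequences as symbolic states in abstractions of incrementally stable switched systems. *IEEE CDC*, 2013.

[9] G. de A. Gleizer, K. Madnani, M. Mazo Jr. A simpler alternative: minimizing transition systems modulo alternating simulation equivalence. *HSCC*, 2022. arXiv:2203.01672.

[10] G. Delimpaltadakis, G. Gleizer. An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977.

[11] W. H. Fleming, W. M. McEneaney. A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering. *SIAM J. Control Optim.* 38, 2000.

[12] E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[13] M. Mazo Jr., P. Tabuada. Symbolic approximate time-optimal control. *Systems Control Lett.* 60, 2011. arXiv:1004.0763.

[14] I. Bárány, D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 1988.

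[15] D. Angeli. A Lyapunov approach to incremental stability properties. *IEEE Trans. Automat. Control* 47, 2002.
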